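# The Statistical Price of Hard-Assignment Objectives for Perfect Phylogenies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for inferring a perfect phylogeny from noisy data place each mutation on its cheapest edge and return the tree of least total cost. Satas, Myers and Shah showed that this is statistically inconsistent when the cost is a weighted number of flips. We ask what remains of this failure when the cost function is arbitrary. We work in their model, with $n$ leaves, independent errors at fixed rates in $(0,1/2)$, and edge lengths that sum to one and are at least $f$.

An unrestricted estimator needs $\Theta(\log n/f^2)$ mutations to recover the tree exactly in the worst case. We prove that every objective that scores each mutation separately, by its cheapest edge, needs $\Omega(n\log n/f^2)$, even if it is randomized and tuned to the true error rates. If a mutation may be assigned to $k\le n^{1-\varepsilon}$ edges, as in Dollo models with a bounded number of losses per mutation, the bound is $\Omega(n\log n/(kf^2))$.

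This bound is tight for $k\ge5$, and tight up to a factor $\log n$ for $k\le4$. The matching objectives are randomized, use the false positive rate, and are statistically consistent. For $n\ge15$ we also give a consistent single-edge objective that is deterministic. Thus, when the false positive rate is known, hard assignment does not force inconsistency. It does force a loss of order $n$ in worst-case sample size.

**2012 ACM Subject Classification** Theory of computation → Sample complexity and generalization bounds; Applied computing → Computational genomics

**Keywords and phrases** Perfect Phylogeny, Hard Assignment, Sample Complexity, Statistical Consistency, Switching Lemma

## 1 Introduction

In a perfect phylogeny, the cells that carry a mutation form a clade of the tree. Sequencing errors blur this correspondence, and a standard remedy is to score a candidate tree by *hard assignment*. Each observed mutation is matched to the edge that explains it most cheaply, and the costs are added. The minimum flip-cost perfect phylogeny (MFCP) objective [5, 19] has this form, as does joint maximization of the likelihood over trees and genotypes [22].

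Satas, Myers and Shah [19] proved that MFCP is inconsistent for all flip weights and all error rates in $(0,1/2)$. They traced the failure to hard assignment and expected it to persist under richer costs, such as likelihoods computed from read counts. Their theorem concerns a family with one free parameter, whereas a general cost function has a separate value for every pair of a clade and an observed pattern. Is there a defect that no choice of these values can repair?

We show that there is, and we measure it. Fix the error rates, and suppose that all edge lengths are at least $f$. Every hard-assignment objective that scores mutations separately needs, in the worst case, $\Omega(n)$ times as many mutations for exact recovery as the best estimator. When all edge lengths are equal, this means order $n^3\log n$ mutations instead of $n^2\log n$. Allowing each mutation $k$ edges reduces the loss to $\Theta(n/k)$ for $5\le k\le n^{1-\varepsilon}$. For one edge, the loss is between order $n$ and order $n\log n$.

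The objectives that give our upper bounds use random seeds and the false positive rate, and they are consistent for all trees and edge lengths. A separate construction gives consistency without randomization when $n\ge15$. The inconsistency theorem of [19] therefore does not extend to all cost functions. It does extend to entry-specific likelihoods with independent observations, as its authors expected, and we include a short proof.

### 1.1 Related work

**Bias of hard assignment.** Maximizing over latent labels is a classical source of bias in mixture models [4], and its behavior in clustering was studied in [15]. In phylogenetics, parsimony [10] and ancestral maximum likelihood [17] can be inconsistent. These results, like that of [19], analyze particular costs. We know of no earlier sample-size lower bound that separates all hard-assignment costs from unrestricted estimators.

**Consistent reconstruction.** Han and Molloy [13] proved that quartets consistently estimate the unrooted tree under independent false positives and false negatives. Bounds of order $\log n/f^2$ from pairwise statistics are familiar in phylogenetics [9], and our unrestricted benchmark is a routine argument of that kind.

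**Methods that we borrow.** Our lower bound uses two small cases of Håstad's switching lemma [14], proved by Razborov's encoding method (see [2]). The five-edge objective is modeled on balanced minimum evolution [18]. The one-edge objective is an unbiased estimate of Dasgupta's hierarchical clustering objective [7], in the reward form of Moseley and Wang [16]. That generating trees optimize this objective is shown in [6]. We write it as an expected maximum by adapting the random scalarizations used to compute hypervolumes [11, 12].

## 2 Background

### 2.1 Perfect phylogenies

We identify a rooted binary tree $T$ on $[n]=\{1,\dots,n\}$, $n\ge3$, with its set of $2n-1$ clades. Each clade stands for the edge above it, and $[n]$ stands for the trunk. A clade is *internal* if it has at least two leaves, and is a *cherry* if it has exactly two. We write $\mathrm{lca}_T(a,b)$ for the smallest clade containing $a$ and $b$. The tree *displays* $ab|c$ if $c\notin\mathrm{lca}_T(a,b)$. A tree is determined by the triples that it displays.

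**Observation model.** We use the model of [19]. The true tree $T^*$ has edge lengths $p_R>0$, $R\in T^*$, that sum to one. Each of $m$ mutations independently chooses a clade $R$ with probability $p_R$. Given $R$, its observed column $x\in\{0,1\}^n$ has independent entries, with
$$\Pr(x_i=0)=\alpha\quad(i\in R),\qquad \Pr(x_i=1)=\beta\quad(i\notin R).$$
Throughout, $\alpha,\beta\in(0,1/2)$ and $\gamma=(1-\alpha-\beta)^2$.

### 2.2 Hard-assignment objectives

► **Definition 1** ($k$-edge objective). *A $k$-edge objective consists of a probability distribution on a finite set of seeds $\omega$ and a real function $\mathrm{cost}(S_1,\dots,S_k;x,\omega)$, where $S_i\subseteq[n]$. The cost of a tree for one column is*
$$C(T;x,\omega)=\min_{S_1,\dots,S_k\in T}\mathrm{cost}(S_1,\dots,S_k;x,\omega).$$
*Each column receives an independent seed, and the total cost of $T$ is the sum over columns. The objective is deterministic if there is only one seed.*

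Ordinary hard assignment is the case $k=1$. Every $k$-edge objective is also a $(k+1)$-edge objective. The sum of $t$ independently seeded copies of a $k$-edge objective is a $tk$-edge objective.

► **Remark 2** (Scope). MFCP is a deterministic $1$-edge objective. Giving each mutation one gain and at most $k-1$ losses, as in bounded Dollo models [8], yields a $k$-edge objective. The cost may treat cells differently and may depend on $n,m,\alpha,\beta$ and $f$. It may not depend on the other columns, so costs fitted to the whole matrix are outside the definition.

► **Definition 3** (Consistency). *An objective is consistent if, for every $T^*$ and all positive edge lengths, $T^*$ is the unique minimizer of $\mathbb E\,C(T;x,\omega)$.*

► **Definition 4** (Sample complexity). *An objective recovers $T^*$ if $T^*$ is the unique tree of least total cost. For $0<f\le1/(2n-1)$, let $m_k(n,f)$ be the least $m$ for which some $k$-edge objective recovers $T^*$ with probability at least $2/3$, for every $T^*$ and all edge lengths that are at least $f$. Define $m_*(n,f)$ in the same way for arbitrary estimators.*

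Uniqueness is needed here, since otherwise a constant cost would succeed.

We use the inequalities of Hoeffding, McDiarmid and Fano in their standard forms [3, 21]. We use Bernstein's inequality as follows. If $D_1,\dots,D_m$ are independent, $|D_j|\le b$ and $\mathbb ED_j^2\le v$, then their average deviates from its mean by at least $t$ in a given direction with probability at most
$$\exp\left(-\frac{mt^2}{2v+4bt/3}\right).\tag{1}$$

### 2.3 A pairwise statistic

Put $\lambda(0)=\beta$ and $\lambda(1)=1-\beta$. For distinct leaves $a,b$, let
$$w_{ab}(x)=\lambda(x_a)\mathbf 1\{x_a=x_b\}=(x_a-\beta)(x_b-\beta)+\beta(1-\beta)\in[0,1].$$
Independence of the entries gives
$$\mathbb E[w_{ab}\mid R]=\beta(1-\beta)+\gamma\,\mathbf 1\{a,b\in R\}.\tag{2}$$
Let $\bar w_{ab}$ be the average of $w_{ab}$ over the $m$ columns. Call the data *typical* if $|\bar w_{ab}-\mathbb Ew_{ab}|\le\gamma f/36$ for all $a\ne b$.

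► **Lemma 5** (Pairwise signal). *Suppose that all edge lengths are at least $f$. If $T^*$ displays $ab|c$, then $\mathbb Ew_{ab}-\mathbb Ew_{ac}\ge\gamma f$. If $m\ge2592\ln n/(\gamma f)^2$, the data are typical with probability at least $1-n^{-2}$.*

**Proof.** Every true clade containing $a$ and $c$ contains $b$, while $\mathrm{lca}_{T^*}(a,b)$ omits $c$. The first claim now follows from (2). By Hoeffding's inequality, each pair violates typicality with probability at most $2n^{-4}$. ◀

## 3 A Lower Bound for All Hard-Assignment Objectives

### 3.1 The price of hard assignment

Our main result is the following. The implied constants depend only on $\alpha,\beta$ and $\varepsilon$.

► **Theorem 6** (Price of hard assignment). *Fix $\alpha,\beta\in(0,1/2)$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ and all $0<f\le1/(2n-1)$:*

1. $m_*(n,f)=\Theta(\log n/f^2)$.
2. *If $5\le k\le n^{1-\varepsilon}$, then $m_k(n,f)=\Theta\big(n\log n/(kf^2)\big)$.*
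3. *If $1\le k\le4$, then $m_k(n,f)$ is $\Omega(n\log n/f^2)$ and $O(n\log^2n/f^2)$.*

*The upper bounds in 2 and 3 are attained by consistent randomized objectives that depend only on $n$, $k$ and $\beta$.*

**Intuition: competition between cherries.** Consider a tree with order $n$ three-leaf clades. Each column carries a little information about how each of these clades is resolved, and the pairwise statistics use all of it. Under hard assignment, a column can favor a cherry over its alternative only if it is assigned to that cherry. A typical cherry is therefore decided by a fraction $O(k/n)$ of the data.

Two points need care. Which columns matter for one cherry depends on the other cherries. Also, the factor $\log n$ requires many nearly independent chances of error. A random restriction deals with both.

### 3.2 A family of nearly indistinguishable trees

Take any tree with $M$ three-leaf clades $\{a_g,b_g,c_g\}$, $g\in[M]$. These clades are disjoint. For $\theta\in\{0,1\}^M$, let $T_\theta$ have the cherry $\{a_g,b_g\}$ if $\theta_g=0$ and the cherry $\{a_g,c_g\}$ if $\theta_g=1$, with all other clades unchanged.

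Give each of the $n-1$ internal clades length $f$, and divide the remaining length equally among the leaves. All lengths are at least $f$, and they are all equal when $f=1/(2n-1)$. Let $P_\theta$ be the law of a seeded column $z=(x,\omega)$, and let $P_0$ be this law for $\theta=(0,\dots,0)$.

For a set $\mathcal D$ of seeded columns, let $\Pi_\theta^{\mathcal D}$ be the joint law of independent Poisson counts with means $mP_\theta(z)$, $z\in\mathcal D$. We write $d_{\rm TV}$ for total variation distance.

► **Lemma 7** (Closeness). *There is $K=K(\alpha,\beta)$ such that, whenever $\theta$ and $\theta'$ differ in $d$ coordinates,*
$$|P_\theta(z)-P_{\theta'}(z)|\le Kfd\,P_{\theta''}(z)\quad\text{for all }z\text{ and }\theta''.\tag{3}$$
*In particular, $P_\theta\le(1+K)P_0$. Moreover, with $h=mK^2f^2d^2P_0(\mathcal D)$,*
$$d_{\rm TV}(\Pi_\theta^{\mathcal D},\Pi_{\theta'}^{\mathcal D})\le\min\left\{\sqrt h,\ 1-\tfrac12e^{-h}\right\}.\tag{4}$$

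**Proof.** Let $Q$ be the law of $z$ when no cell is mutated. Conditional on $R$, the likelihood ratio with respect to $Q$ is $\prod_{i\in R}L_{x_i}$, where $L_0=\alpha/(1-\beta)<1$ and $L_1=(1-\alpha)/\beta>1$. The leaves have total length above $1/2$, so $P_{\theta''}\ge L_0Q/2$. Changing one cherry changes the probability of $z$ by at most $fL_1^2Q(z)$. This proves (3) with $K=2L_1^2/L_0$. Since $fM\le1$, it also gives $P_\theta\le(1+K)P_0$.

Applying (3) with $\theta''=\theta$ and with $\theta''=0$ gives
$$\big(\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big)^2\le(P_\theta-P_{\theta'})^2/P_\theta\le K^2f^2d^2P_0.$$
The Hellinger affinity of Poisson laws with means $\mu,\mu'$ is $\exp(-(\sqrt\mu-\sqrt{\mu'})^2/2)$, and affinities multiply over independent coordinates. The two laws in (4) therefore have affinity at least $e^{-h/2}$. Hence $d_{\rm TV}\le\sqrt{1-e^{-h}}$, which implies (4). ◀

### 3.3 Most columns are indifferent to most cherries

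A *$q$-random restriction* leaves each coordinate of $\theta$ free with probability $q$, and otherwise fixes it to a uniform bit, independently across coordinates.

► **Lemma 8** (Restriction). *Fix a $k$-edge objective, a seeded column $z$ and $q\in(0,1)$. Put $\kappa=2qk/(1-q)$. After a $q$-random restriction, the function $\theta\mapsto C(T_\theta;z)$ is nonconstant with probability at most $\kappa$. It depends on two or more coordinates with probability at most $2\kappa^2$.*

The proof is in Appendix A.1. The point is that a given $k$-tuple of clades belongs to $T_\theta$ exactly when at most $k$ specified coordinates take specified values. Sorting the tuples by cost gives a decision list of width $k$, to which the switching argument applies.

### 3.4 The lower bound

► **Theorem 9** (Lower bound for every cost function). *There are $c,\nu_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Take any family $(T_\theta)$ as in Section 3.2 and any $k$-edge objective. If $\nu=M/k\ge\nu_0$ and $m\le c\,\nu\ln\nu/f^2$, then some $T_\theta$ is recovered with probability less than $2/3$.*

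**Proof.** Put $c=1/(1024K^2)$ and $s=\nu^{1/8}$. Below, $o(1)$ tends to zero as $\nu\to\infty$, uniformly in $n,k,f,m$ and the objective.

*Step 1: choose a restriction.* Apply Lemma 8 with $q=s/M$. For large $\nu$ we have $q\le1/2$, so $\kappa\le4s/\nu$. Let $G$ be the set of free coordinates. Let $\mathcal A$ be the set of $z$ whose restricted cost function is nonconstant. Partition $\mathcal A$ into the sets $\mathcal A_g$, $g\in G$, on which this function depends only on $\theta_g$, and the set $\mathcal B$ on which it depends on at least two coordinates.

By Markov's inequality, each of the bounds
$$P_0(\mathcal A)\le16s/\nu,\qquad P_0(\mathcal B)\le128s^2/\nu^2$$
holds with probability at least $3/4$. By Chebyshev's inequality, $s/2\le|G|\le2s$ with probability $1-o(1)$. Fix a restriction with all three properties.

At most $s/4$ coordinates have $P_0(\mathcal A_g)>64/\nu$. Fix these to $0$, and call the remaining set $G'$, so that $s/4\le|G'|\le2s$. Let $\Theta$ be the resulting subcube. The sets $\mathcal A,\mathcal A_g,\mathcal B$ stay as defined.

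For $\theta\in\Theta$ and $g\in G'$, let $\theta^g$ be $\theta$ with coordinate $g$ flipped. Let $E(\theta,g)$ be the event that $T_\theta$ has strictly smaller total cost than $T_{\theta^g}$. Then:

- Recovery of $T_\theta$ implies $E(\theta,g)$ for all $g\in G'$.
- The event $E(\theta,g)$ depends only on how often each $z\in\mathcal B\cup\mathcal A_g$ is observed.
- The events $E(\theta,g)$ and $E(\theta^g,g)$ are disjoint.

*Step 2: make the comparisons independent.* Under $P_\theta$, the number of observations in $\mathcal A$ is binomial. The laws $\mathrm{Bin}(m,\pi)$ and $\mathrm{Poisson}(m\pi)$ are within total variation distance $\pi$ [1]. We may therefore replace the law of the counts on $\mathcal A$ by $\Pi_\theta^{\mathcal A}$, changing probabilities by at most
$$P_\theta(\mathcal A)\le16(1+K)s/\nu=o(1).$$
The counts on $\mathcal B$ and on the sets $\mathcal A_g$ are now independent.

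Next fix $\theta^\circ\in\Theta$, and replace $\Pi_\theta^{\mathcal B}$ by $\Pi_{\theta^\circ}^{\mathcal B}$. By (4), this changes probabilities by at most
$$\sqrt{mK^2f^2(2s)^2\cdot128s^2/\nu^2}=O\big(\nu^{-1/4}\sqrt{\ln\nu}\big)=o(1).$$
The vector $y$ of counts on $\mathcal B$ now has the same law for every $\theta\in\Theta$. Given $y$, the events $E(\theta,g)$, $g\in G'$, are independent.

*Step 3: count likely errors.* Fix $y$. Let $e(\theta,g)$ be the conditional probability that $E(\theta,g)$ fails when the parameter is $\theta$. Disjointness and (4), with $\mathcal D=\mathcal A_g$ and $d=1$, give
$$e(\theta,g)+e(\theta^g,g)\ge\tfrac12\exp(-64mK^2f^2/\nu)\ge\tfrac12\nu^{-1/16}.$$
Charge each edge $\{\theta,\theta^g\}$ of the cube $\Theta$ to one endpoint whose error probability is at least $\nu^{-1/16}/4$.

A vertex receives $|G'|/2$ charges on average and never more than $|G'|$. So at least $4/9$ of the vertices receive at least $|G'|/10\ge s/40$ charges. For each such $\theta$,
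$$\prod_{g\in G'}\big(1-e(\theta,g)\big)\le\exp(-\nu^{1/16}/160)=o(1).$$
Averaging over $\theta\in\Theta$ and then over $y$, and undoing Step 2, bounds the average recovery probability by $5/9+o(1)$. This is below $2/3$ for large $\nu$. ◀

Theorem 9 applies to every tree shape with many three-leaf clades. Its proof is unchanged if the search is confined to the trees $T_\theta$, or if a fixed penalty on trees is added to the total cost.

## 4 Consistent Hard-Assignment Objectives

We give two constructions. The first attains the optimal rate with five edges per mutation. The second uses one edge and loses a logarithm. In this section, $C_0$ is a sufficiently large absolute constant.

### 4.1 Five edges suffice for the optimal rate

Let $S$ be an internal clade with children $A,B$, where $\min A<\min B$. Define its *label* by $\mathrm{lab}\,S=\min B$, and put $\mathrm{lab}\{a\}=a$ for a leaf. Every $a\in\{2,\dots,n\}$ labels exactly one internal clade, namely the parent of the largest clade with minimum $a$. The three *links* of $S$ are the pairs
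$$e_1(S)=\{\min A,\min B\},\qquad e_2(S)=\{\mathrm{lab}\,A,\min B\},\qquad e_3(S)=\{\min A,\mathrm{lab}\,B\}.$$
Each link joins $A$ to $B$. The minimum of every grandchild of $S$ lies in some link.

The *link objective* draws a uniform seed $(a,i)\in\{2,\dots,n\}\times\{1,2,3\}$ and charges $-w_{e_i(S)}(x)$, where $S$ is the internal clade with label $a$.

This is a $5$-edge objective. Call a tuple $(S,A,B,D_1,D_2)$ *valid* if $S=A\sqcup B$, $\min A<\min B=a$, and $D_1,D_2$ partition $D$ into two nonempty sets. Here $D=A$ for $i\le2$ and $D=B$ for $i=3$; if $D$ is a singleton, we instead require $D_1=D_2=D$. Every tree contains a valid tuple, and each valid tuple in the tree determines the required link. Give valid tuples the cost of that link, and all other tuples cost $1$.

► **Lemma 10** (Missing clades lose links). *Let $R\subseteq[n]$ be nonempty. If $R\in T$, exactly $3(|R|-1)$ links of $T$, counted with multiplicity, lie inside $R$. Otherwise fewer do.*

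**Proof.** Call an internal clade *branching* if both its children meet $R$. There are $|R|-1$ branching clades, and only their links can lie inside $R$. If $R\in T$, all of them are subsets of $R$, which proves the first claim.

If $R\notin T$, the smallest clade containing $R$ is branching and is not a subset of $R$. Choose a minimal branching clade $S\not\subseteq R$, and a child $D\not\subseteq R$ of $S$. Since $D$ meets $R$, it is not a leaf. By minimality it is not branching, so one of its children avoids $R$. The minimum of that child lies in a link of $S$. ◀

► **Theorem 11** (Five edges). *For $5\le k\le n$, the sum of $\lfloor k/5\rfloor$ independently seeded link objectives is a consistent $k$-edge objective. If all edge lengths are at least $f$ and $m\ge C_0\,n\ln n/(k\gamma^2f^2)$, it recovers $T^*$ with probability at least $1-1/n$.*

**Proof.** Let $T$ omit $r\ge1$ clades of $T^*$. For one link objective, put $D=C(T;x,\omega)-C(T^*;x,\omega)$. By (2) and Lemma 10,
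$$\mathbb ED\ge\frac{\gamma}{3(n-1)}\sum_{R\in T^*\setminus T}p_R\ge\frac{\gamma fr}{3(n-1)}.$$
This proves consistency.

If an internal clade of $T^*$, its children and its grandchildren all belong to $T$, then its label and links agree in the two trees. Hence at most $3r$ labels have different links, and $D=0$ for all other labels.

Condition on typical data. The mean of $D$, averaged over columns and seeds, is at least
$$\frac{\gamma fr}{3(n-1)}-\frac{3r}{n-1}\cdot\frac{2\gamma f}{36}=\frac{\gamma fr}{6(n-1)}.$$
The total cost difference is a sum of $m'=m\lfloor k/5\rfloor$ conditionally independent terms. Each lies in $[-1,1]$ and has second moment at most $3r/(n-1)$. By (1), the sum is nonpositive with probability at most
$$\exp\left(-\frac{m'\gamma^2f^2r}{324n}\right)\le n^{-6r}.$$

There are at most $n^r$ choices of the omitted clades. Contracting their edges leaves internal vertices with $d_v$ children, where $\sum_v(d_v-2)=r$. This tree has $\prod_v(2d_v-3)!!\le(2n)^r$ binary refinements [20]. So at most $n^{3r}$ trees omit exactly $r$ true clades. With Lemma 5, the failure probability is at most $n^{-2}+\sum_{r\ge1}n^{-3r}\le1/n$. ◀

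### 4.2 One edge suffices up to a logarithm

Let $H=\sum_{\tau=1}^{2n}1/\tau$. The *anchor objective* draws a uniform leaf $a$ and, independently, an integer $\tau\in[2n]$ with probability $1/(\tau H)$. For any set $U\subseteq[n]$, let
$$N(U)=|\{b\in U\setminus\{a\}:x_b=x_a\}|.$$
The cost of assigning the mutation to a clade $S$ is
$$\mathrm{cost}(S;x,a,\tau)=\begin{cases}-nH\tau\,\lambda(x_a)\min\{N(S),\ \tau-|S|\}&\text{if }a\in S,\\0&\text{otherwise.}\end{cases}$$
It rewards cells that agree with the anchor $a$, subject to a random limit on clade size.

Let $S_\sigma(a)$ be the largest clade of $T$ that contains $a$ and has at most $\sigma$ leaves. Define
$$Y(T)=nH\tau\,\lambda(x_a)\,\big|\{\sigma\in[n-1]:\sigma<\tau\le\sigma+N(S_\sigma(a))\}\big|.\tag{5}$$

► **Lemma 12** (Averaging over the seed). *The sum $C(T;x,a,\tau)+Y(T)$ does not depend on $T$. For every column $x$,*
$$\mathbb E_{a,\tau}Y(T)=2\sum_{ab|c\text{ displayed by }T}w_{ab}(x),\tag{6}$$
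*where the sum has one term for each set of three leaves.*

**Proof.** The maximum of $\min\{N(S),\tau-|S|\}$ over clades $S\ni a$ is a nonnegative integer, since $S=\{a\}$ gives zero. It is at least an integer $t\ge1$ exactly when $\sigma=\tau-t$ satisfies $\sigma\ge1$ and $N(S_\sigma(a))\ge t$. The maximum therefore equals the number of $\sigma\ge1$ with $\sigma<\tau\le\sigma+N(S_\sigma(a))$. For $\sigma\ge n$ we have $S_\sigma(a)=[n]$ in every tree. This proves the first claim.

The factor $nH\tau$ cancels the probability of the seed, and each $\sigma\le n-1$ is counted for exactly $N(S_\sigma(a))$ values of $\tau$. Thus
$$\mathbb E_{a,\tau}Y(T)=\sum_a\sum_{\sigma=1}^{n-1}\ \sum_{b\in S_\sigma(a)\setminus\{a\}}w_{ab}(x)=\sum_a\sum_{b\ne a}w_{ab}(x)\big(n-|\mathrm{lca}_T(a,b)|\big).$$
The last factor counts the leaves $c$ for which $T$ displays $ab|c$. ◀

Fix the columns. Let $Z(T)$ be the average over columns of $Y(T)-\mathbb E_{a,\tau}Y(T)$. Let $V(T)$ be the number of triples that $T$ and $T^*$ resolve differently.

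► **Lemma 13** (Uniform control of the seeds). *Let $0<\eta\le1$ and $m\ge1296\,nH\ln n/\eta^2$. For any fixed columns, with probability at least $1-3n^{-3}$ over the seeds,*
$$|Z(T)-Z(T^*)|\le8\eta V(T)\quad\text{for every tree }T.$$

The proof is in Appendix A.2. It cuts the difference between two trees into blocks, and balances the concentration of each block against the number of blocks of its kind.

► **Theorem 14** (One edge). *The anchor objective is a consistent $1$-edge objective. If all edge lengths are at least $f$ and $m\ge C_0\,n\ln^2n/(\gamma f)^2$, it recovers $T^*$ with probability at least $1-1/n$.*

**Proof.** Lemmas 5 and 12 give $\mathbb E[Y(T^*)-Y(T)]\ge2\gamma fV(T)$, which proves consistency. On typical data, the column average of (6) is larger for $T^*$ than for $T$ by at least $\gamma fV(T)$. Apply Lemma 13 with $\eta=\gamma f/9$. Every $T\ne T^*$ then has strictly larger total cost than $T^*$. The failure probability is at most $n^{-2}+3n^{-3}\le1/n$. ◀

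We can now assemble the main theorem.

**Proof of Theorem 6.** Take $M=\lfloor n/3\rfloor$ in Section 3.2. For $k\le n^{1-\varepsilon}$ we have $\nu=M/k\to\infty$ and $\nu\ln\nu=\Omega(n\log n/k)$. Theorem 9 gives the lower bounds in parts 2 and 3. Theorems 11 and 14 give the upper bounds.

For part 1, on typical data the largest of $\bar w_{ab},\bar w_{ac},\bar w_{bc}$ identifies the resolution of each triple, so Lemma 5 gives the upper bound. For the lower bound, consider the $M$ vectors $\theta$ with a single nonzero coordinate. By (3), each satisfies $\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)\le K^2f^2$. Fano's inequality bounds the average success probability of any estimator by $(mK^2f^2+\ln2)/\ln M$. ◀

### 4.3 Deterministic objectives

Consistency alone does not require seeds. Some entries of a column can decide which question to ask about the others.

► **Proposition 15** (Deterministic consistency). *For $n\ge15$ and each $\beta\in(0,1/2)$, there is a deterministic $1$-edge objective that is consistent for every $\alpha\in(0,1/2)$.*

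**Proof.** For each three-element set $t\subseteq[n]$, choose a pattern $z_t\in\{0,1\}^{[n]\setminus t}$. Let $\mathcal Q_t$ consist of the eight columns that extend it. We can make these sets pairwise disjoint by choosing them in turn. Indeed, there are $2^{n-3}$ disjoint candidates for $\mathcal Q_t$, and fewer than $8\binom n3\le2^{n-3}$ columns have been used.

Set $\mathrm{cost}(S;x)=-w_{S\cap t}(x)$ if $x\in\mathcal Q_t$ and $|S\cap t|=2$, and set all other costs to zero. Let $\pi_T(t)=\{a,b\}$ when $T$ displays $t$ as $ab|c$. For $x\in\mathcal Q_t$ we have $C(T;x)=-w_{\pi_T(t)}(x)$. Given $R$, the entries inside and outside $t$ are independent, so
$$\mathbb E[C(T;x)\mid R]=-\sum_t\Pr(z_t\mid R)\Big(\beta(1-\beta)+\gamma\,\mathbf 1\{\pi_T(t)\subseteq R\}\Big).$$
All the probabilities $\Pr(z_t\mid R)$ are positive. For $R\in T^*$, the inclusion $\pi_T(t)\subseteq R$ implies $\pi_{T^*}(t)\subseteq R$, so $T^*$ minimizes each term. If the trees differ on $t$, the comparison is strict when $R$ is the smallest true clade containing $\pi_{T^*}(t)$. ◀

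The sample-size bounds do not require seeds either, unless the edge lengths are exponentially small.

► **Proposition 16** (Deterministic recovery). *Fix $\alpha,\beta$ and put $\rho=1-\min\{\alpha,\beta\}$. For sufficiently large $n$ and $f\ge\rho^{n/10}$, the upper bounds in parts 2 and 3 of Theorem 6 are attained by deterministic objectives.*

The proof, in Appendix A.3, stores one seed for each possible column. We do not claim that the resulting objectives are consistent.

### 4.4 Likelihood costs remain inconsistent

Remark 4 of [19] anticipates that inconsistency persists for entry-specific likelihoods. To verify this, let cell $i$ produce an observation, such as a pair of read counts, with law $Q_i^1$ if it is mutated and $Q_i^0$ otherwise. Observations are independent given $R$. Assume that the two laws are mutually absolutely continuous and that $\ell_i=\log(dQ_i^1/dQ_i^0)$ is integrable under both. Joint maximum likelihood uses the cost $-\sum_{i\in S}\ell_i$.

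► **Proposition 17** (Entry-specific likelihoods). *For every $n\ge3$ and all such laws, the objective with cost $-\sum_{i\in S}\ell_i$ is not consistent.*

**Proof.** We adapt Lemmas 8 and 9 of [19]. Let $T_a,T_b,T_c$ differ only in the resolution of a clade $\{a,b,c\}$, where the subscript is the leaf outside the cherry. Let $G_a\ge0$ be the reduction in minimum cost when $\{b,c\}$ is added to the shared clades, and define $G_b,G_c$ likewise.

If $G_a>0$, then $\{b,c\}$ beats $\{b\}$, $\{c\}$ and $\{a,b,c\}$. Hence $\ell_b,\ell_c>0>\ell_a$ and $G_a\le|\ell_a|$. The same holds with the leaves permuted.

Let $\mathbb E_\varnothing$ denote expectation when no cell is mutated. If all three reductions vanish almost surely, the trees tie and consistency fails. Otherwise, name the leaves so that $\mathbb E_\varnothing G_c>0$ is the largest of the three means. Then
$$\mathbb E[G_c\mid R=\{a\}]=\mathbb E_\varnothing[e^{\ell_a}G_c]>\mathbb E_\varnothing G_c\ge\mathbb E_\varnothing G_a\ge\mathbb E_\varnothing[e^{\ell_a}G_a]=\mathbb E[G_a\mid R=\{a\}].$$
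If $T^*=T_a$ and $p_{\{a\}}$ is close enough to one, $T_c$ has smaller expected cost than $T^*$. ◀

## 5 Discussion

Our results separate two effects of hard assignment. The bias found in [19] affects flip costs and entry-specific likelihoods, but other costs remove it when $\beta$ is known. The loss of information affects every cost in Definition 1. With a bounded number of edges per mutation, an objective needs order $n$ times more mutations than an unrestricted estimator in the worst case. This supports the suggestion in [19] to move away from single assignments, for a reason that applies even to consistent objectives.

The lower bound concerns exact recovery, and the errors that it forces are in cherries. It does not say that large clades are equally hard to recover, and it does not cover costs fitted to the whole matrix. Our constructions establish what is statistically possible; we do not give algorithms that minimize them on arbitrary inputs.

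Two questions remain open. For $k\le4$, our bounds differ by a factor $\log n$. We also do not know whether a single-edge objective can be deterministic, consistent and nearly optimal in sample size at once. Theorem 14 and Propositions 15 and 16 each provide two of these three properties, in their stated ranges.

## A Proofs and derivations

### A.1 Proof of Lemma 8

List the $k$-tuples of clades that occur together in some $T_\theta$, in order of increasing cost, breaking ties in a fixed way. Each tuple corresponds to a *term*: a conjunction of at most $k$ conditions of the form $\theta_g=0$ or $\theta_g=1$. The value $C(T_\theta;z)$ is the cost of the first satisfied term. A tuple of singletons gives an empty term. Hence every restriction $\xi$ has a first term $t(\xi)$ that it does not falsify.

If $\xi'$ is obtained by fixing $j$ free coordinates of $\xi$, then
$$\Pr(\xi)=\left(\frac{2q}{1-q}\right)^j\Pr(\xi').$$
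Suppose that each member $\xi$ of some set of restrictions can be decoded from such a $\xi'$ together with $j$ numbers in $[k]$. That set then has probability at most $\kappa^j$.

Write $t=t(\xi)$. If $t$ has no free coordinate, the restricted function is constant. Otherwise, fix its first free coordinate to agree with $t$. The resulting $\xi'$ has $t(\xi')=t$, so $\xi$ can be decoded from $\xi'$ and the position of that coordinate in $t$. This proves the first claim.

For the second claim there are two cases.

*The term $t$ has at least two free coordinates.* Fix the first two to agree with $t$, and record their positions. The same decoding shows that this case has probability at most $\kappa^2$.

*The term $t$ has exactly one free coordinate $g$.* Let $\xi^-$ extend $\xi$ by fixing $g$ to falsify $t$, and put $t'=t(\xi^-)$. If $t'$ has no free coordinate under $\xi^-$, the restricted function depends at most on $\theta_g$. Otherwise let $g'$ be its first free coordinate. This coordinate does not occur in $t$.

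Form $\xi'$ from $\xi$ by fixing $g$ to agree with $t$ and $g'$ to agree with $t'$. Record their positions in these terms. Since $t(\xi')=t$, the first position identifies $g$. After flipping $g$ in $\xi'$, the first term that is not falsified is $t'$, so the second position identifies $g'$. These restrictions also have total probability at most $\kappa^2$. ◀

### A.2 Proof of Lemma 13

The columns are fixed, and all probabilities refer to the seeds. For sets $X,U\subseteq[n]$ and an integer interval $I\subseteq[n-1]$, define for one seeded column
$$Y(X,I,U)=nH\tau\,\lambda(x_a)\,\mathbf 1\{a\in X\}\,\big|\{\sigma\in I:\sigma<\tau\le\sigma+N(U)\}\big|.$$
Let $Z(X,I,U)$ be the average over columns of this quantity minus its expectation. For fixed $U$, it is additive under partitions of the rectangle $X\times I$ into rectangles.

**Concentration for one block.** A *block* is a tuple $(X,I,U,U',d)$, with $u=|X|\ge1$, $l=|I|\ge1$ and an integer $d\ge1$, such that
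$$|U\triangle U'|\le2d,\qquad\max I+\max\{|U|,|U'|\}\le3(u+l+d).\tag{7}$$
Its *volume* is $W=uld$, its *rank* is $r=\min\{u,d\}$, and its *error* is $Z(X,I,U)-Z(X,I,U')$. We claim that
$$\Pr\big(|\text{error}|>\eta W\big)\le2\exp\left(-\frac{m\eta^2r}{108nH}\right)\le2n^{-12r}.\tag{8}$$

For one column, put $D=Y(X,I,U)-Y(X,I,U')$. A pair $(\sigma,\tau)$ contributes only if
$$\min\{N(U),N(U')\}<\tau-\sigma\le\max\{N(U),N(U')\}.$$
For each anchor, this allows at most $2d$ values of $\tau-\sigma$. By (7), it also forces $\tau\le3(u+l+d)$. Therefore
$$|D|\le b:=6nH(u+l+d)\min\{l,d\}.$$
Since $nH\tau$ cancels the probability of the seed, $\mathbb E|D|\le u\cdot l\cdot2d=2W$. Thus $\mathbb ED^2\le2Wb$, and (1) bounds the probability in (8) by $2\exp(-m\eta^2W/(6b))$. Finally,
$$\frac Wb=\frac{u\max\{l,d\}}{6nH(u+l+d)}\ge\frac{\min\{u,\max\{l,d\}\}}{18nH}\ge\frac r{18nH}.$$
This proves (8).

**Decomposition into blocks.** For $S\in T\setminus\{[n]\}$, let
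$$I(S)=\{|S|,\dots,|\mathrm{parent}_T(S)|-1\}.$$
The rectangles $S\times I(S)$ partition $[n]\times[n-1]$, because $(a,\sigma)$ lies in the rectangle of $S_\sigma(a)$ and in no other. By (5),
$$Z(T)=\sum_SZ(S,I(S),S).$$
Define $I^*(S^*)$ and $S^*_\sigma(a)$ in the same way for $T^*$.

For each set $S$, fix a true clade $R(S)$ that minimizes $|S\triangle R(S)|$. Passing to the common refinement of the two partitions gives
$$\begin{aligned}Z(T)-Z(T^*)={}&\sum_{S\in T\setminus T^*}\big[Z(S,I(S),S)-Z(S,I(S),R(S))\big]\\&+\sum_{S\ne S^*}\big[Z(X,I,R(S))-Z(X,I,S^*)\big].\end{aligned}\tag{9}$$
The second sum is over clades $S\in T$ and $S^*\in T^*$, other than $[n]$, for which $X=S\cap S^*$ and $I=I(S)\cap I^*(S^*)$ are both nonempty. We check that every term is the error of a block, and count the blocks that arise as $T$ varies.

*First sum.* Take $d=|S\triangle R(S)|$. Comparison with a singleton in $S$ shows that $d<|S|=u$, so the rank is $d$. We have $\max I(S)<u+l$ and $|R(S)|\le u+d$, which gives (7). The block is determined by $R(S)$, the set $S\triangle R(S)$, and $l$. At most $2n^{r+2}$ such blocks have rank $r$.

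*Second sum.* Take $d=|S\triangle S^*|$. The choice of $R(S)$ gives $|R(S)\triangle S|\le d$, and hence $|R(S)\triangle S^*|\le2d$. Both $S$ and $S^*$ have size at most $u+d$. Therefore $|R(S)|\le u+2d$ and
$$\max I<\min I+l=\max\{|S|,|S^*|\}+l\le u+d+l.$$
This gives (7).

The block is determined by the two true clades $R(S),S^*$, the interval $I$, the integer $d$, and the set $X$. We can specify $X$ either by its $u$ elements or by the at most $d$ elements of $S^*\setminus X$. So the number of these blocks of rank $r$ is at most $4n^2\cdot n^2\cdot n\cdot2(n+1)^r$.

For $n\ge3$, the two counts total at most $n^{9r}$. By (8), with probability at least
$$1-\sum_{r\ge1}2n^{-3r}\ge1-3n^{-3},$$
every block that arises from any tree has absolute error at most $\eta$ times its volume.

**Total volume.** Put
$$\Lambda=\sum_{a=1}^n\sum_{\sigma=1}^{n-1}|S_\sigma(a)\triangle S^*_\sigma(a)|.$$
The volumes in the second sum of (9) add up to exactly $\Lambda$. Those in the first add up to at most $\Lambda$, since $|S\triangle R(S)|\le|S\triangle S^*_\sigma(a)|$ for each $(a,\sigma)\in S\times I(S)$.

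A leaf $b\ne a$ belongs to $S_\sigma(a)$ exactly when $\sigma\ge|\mathrm{lca}_T(a,b)|$. Hence
$$\Lambda=\sum_a\sum_{b\ne a}\big|\,|\mathrm{lca}_T(a,b)|-|\mathrm{lca}_{T^*}(a,b)|\,\big|.$$
The term for $(a,b)$ is at most the number of $c$ for which exactly one of the trees displays $ab|c$. Each differently resolved triple is counted in this way by four ordered pairs, so $\Lambda\le4V(T)$. By (9),
$$|Z(T)-Z(T^*)|\le2\eta\Lambda\le8\eta V(T).\qquad◀$$

### A.3 Proof of Proposition 16

Take the objective of Theorem 11 or 14, with the least $m$ allowed there. For large $n$, the assumption $f\ge\rho^{n/10}$ gives $m\le\rho^{-n/4}$. Under any tree and edge lengths, each column $x$ has probability $P(x)\le\rho^n$.

Draw a table of independent seeds $\omega(x)$, one for each $x\in\{0,1\}^n$, and use $\omega(x)$ whenever $x$ is observed. Each table defines a deterministic objective. For fixed $(T^*,p)$ with all lengths at least $f$, let $\psi$ be its recovery probability, viewed as a function of the table.

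The columns are distinct with probability at least $1-m^2\rho^n\ge1-\rho^{n/2}$, and distinct columns receive independent seeds. Thus
$$\mathbb E\psi\ge1-1/n-\rho^{n/2}\ge0.9$$
for large $n$. Changing the entry $\omega(x)$ changes $\psi$ by at most $mP(x)$, and $\sum_xm^2P(x)^2\le\rho^{n/2}$. McDiarmid's inequality gives
$$\Pr(\psi<0.8)\le\exp(-0.02\,\rho^{-n/2}).$$

For each of the at most $(2n)^n$ trees, choose a net of admissible length vectors with $\ell_1$-radius $1/(10m)$ and at most $(21m)^{2n}$ points. There are $e^{O(n^2)}$ points in all. By a union bound, for large $n$ some table has $\psi\ge0.8$ at every one of them.

Moving $p$ by at most $1/(10m)$ in $\ell_1$ changes the law of the $m$ columns by at most $0.1$ in total variation. This table therefore recovers $T^*$ with probability at least $0.7$ for every admissible $(T^*,p)$. ◀
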